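# The Cost of Model-Independent Controller Synthesis in the Branch Learning Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the branch learning model a synthesizer receives a program for a recursive tree, the model of a process, and computes an infinite recursive branch, the controller. Different models of the same process may lead to different controllers. We ask which oracles can remove or limit this dependence, and we obtain three exact answers.

To get one controller per process, or any fixed number of them, an oracle for $\emptyset''$ is necessary and sufficient. To get from finitely many controllers to one, or just from $k+1$ to $k$, the oracle has to be PA-complete relative to $\emptyset'$, and this suffices. The oracles which achieve finitely many controllers per process are characterized by a tracing property. They have no least degree, and some of them are low relative to $\emptyset'$. In particular, every way of choosing canonical programs for the total recursive functions computes $\emptyset''$, while a choice which is canonical up to finitely many alternatives need not.

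## 1 Introduction

Ott and Stephan [12] used oracles to compare the learning of controllers with their synthesis. They worked in the branch learning model of Kummer and Ott [8], where a process is a recursive tree and a controller is an infinite recursive branch. A learner observes the tree, so its result depends on the tree alone. A synthesizer reads a program for the tree, and its result may depend on how that program is written.

Corollary 7.6 of [12] shows that this dependence is sometimes unavoidable. There is a class in *Uni*, the criterion of synthesis, on which every synthesizer gives different branches for two programs of the same tree. The size of this gap is not measured in [12]. The corollary is derived from a theorem on BC-learning with oracles which are not high, so that argument gives no information about oracles above the halting problem $K$.

How much information is needed to make the controller independent of the model? Does it help to tolerate a few controllers per process? We write $Uni_k$ for synthesis with at most $k$ controllers per process, and $Uni_*$ for synthesis with finitely many. For every $k\ge1$ and every oracle $A$ we prove the following.

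| Inclusion | holds if and only if |
|---|---|
| $Uni\subseteq Uni_k[A]$ | $K'\le_T A$ |
| $Uni_*\subseteq Uni_1[A]$ | $A$ is PA-complete relative to $K$ |
| $Uni_{k+1}\subseteq Uni_k[A]$ | $A$ is PA-complete relative to $K$ |
| $Uni\subseteq Uni_*[A]$ | $A$ is enclosing |

Here $A\ge_T K$ is called *enclosing* if, from an index of a finite $K$-r.e. set, it can decide a finite set which contains the maximum of the given set. Neither of the properties "enclosing" and "PA-complete relative to $K$" implies the other.

The oracles above $K'$ are exactly those which permit synthesis for all trees having a recursive branch [12, Fact 4.6]. So making synthesis independent of the model is as hard as solving every solvable control problem. This threshold is sharp: $K'$ is no longer needed if the number of controllers may grow with the least index of the process, at any prescribed unbounded recursive rate.

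The first and last lines of the table are also theorems about programs for total functions. Meyer [11] showed that the set of minimal programs has the degree of $K'$. Our first result shows that $K'$ is needed for *every* choice of canonical programs, even if the choice is made only for total functions and is canonical only up to $k$ alternatives. Teutsch and Zimand [14] studied recursive short lists containing the minimal program. Brattka [1] classified the problem of finding some program from the values of a function. Hoyrup and Rojas [4], continuing work of Kreisel, Lacombe and Shoenfield [7], determined what a computation can extract from a program when its result must not depend on that program. We adapt their use of the Recursion Theorem to computations with finitely many results. Other borrowed techniques are credited where they occur.

## 2 Notation and Definitions

We follow the notation of [12]. Thus $\varphi_0,\varphi_1,\dots$ is an acceptable programming system, *REC* is the class of total recursive functions, and $\preceq$ is the prefix relation. *TREE* is the class of recursive trees $T\subseteq\omega^*$ with an infinite recursive branch. Sets and trees are identified with their characteristic functions.

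*Tot* is the set of indices of total functions, and $\mathit{MinInd}(f)$ is the least index of $f$. The jump of a function $f$ is $f'=\{q:\varphi^f_q(q)\!\downarrow\}$. A computation with a string as oracle converges only if all its queries lie within the string. Throughout the paper,
$$F(n):=\sup W_n^K\in\omega\cup\{\infty\},\qquad\text{where }\sup\emptyset=0 .$$
The relation "$F(n)\le v$" is $\Pi^0_2$. Bold letters denote $k$-tuples, as in $\mathbf y=(y_1,\dots,y_k)$, and always $k\ge1$.

$A$ is *PA-complete relative to* $K$ if every partial $K$-recursive $0,1$-valued function has a total $A$-recursive extension. This property follows from $K'\le_TA$ and implies $K\le_TA$. We use the following standard results.

**Fact 2.1.**

1. *Let $K\le_TA$. Then $A$ is PA-complete relative to $K$ iff some total $A$-recursive $d\colon\omega\to\{0,\dots,k\}$ satisfies $d(z)\ne\varphi^K_z(z)$ whenever the right side is defined* [5].
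2. *Let $A$ be PA-complete relative to $K$. Given a finite set $V$ and an index of a $K$-r.e. set $W\not\supseteq V$, the oracle $A$ can find an element of $V-W$.*
3. *Emptiness of $\Pi^0_1(K)$ classes of sets is $K$-r.e. These classes are effectively closed under products and under images by total recursive operators.*
4. *If $Z\not\le_TK$ and $i\in\omega$, then every nonempty $\Pi^0_1(K)$ class has a nonempty $\Pi^0_1(K)$ subclass whose members $X$ all satisfy $\varphi_i^{X\oplus K}\ne Z$* [6].

**Definition 2.2.** A partial function $g$ is a *synthesizer* for $\mathcal C\subseteq TREE$ if $g(e)$ is defined and $\varphi_{g(e)}$ is an infinite branch of $T$ whenever $\varphi_e=T\in\mathcal C$. The set of its *controllers* for $T$ is
$$\Lambda_g(T):=\{\varphi_{g(e)}:\varphi_e=T\}.$$
$\mathcal C\in Uni[A]$ means that $\mathcal C$ has a partial $A$-recursive synthesizer $g$. If in addition $\#\Lambda_g(T)\le k$ for all $T\in\mathcal C$, then $\mathcal C\in Uni_k[A]$. If all these sets are finite, then $\mathcal C\in Uni_*[A]$. We omit $A$ when it is recursive.

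Note that we count branches, not programs for branches. For example, running an online learner on $\varphi_e$ shows $BranchOnl\subseteq Uni_1$.

**Definition 2.3.** A *selector* is a partial function $c$, defined at least on *Tot*, with $\varphi_{c(e)}=\varphi_e$ for all $e\in Tot$. It is *$k$-valued* if $\{c(e):\varphi_e=f\}$ has at most $k$ elements for every $f\in REC$. It is *$*$-valued* if all these sets are finite.

Selectors are linked to synthesis by the trees of [12, Definition 4.2 and Lemma 4.3].

**Fact 2.4.** *For each $f\in REC$ there is a recursive tree $R_f$ such that indices of $f$ and of $R_f$ can be computed from each other. If $\varphi_e=f$, then exactly one infinite branch of $R_f$ begins with $e$, and a program for it can be computed from $e$. The tree has no other infinite branches.*

**Lemma 2.5.** *For $a\in\{1,2,\dots,*\}$ the following are equivalent:*

1. $Uni\subseteq Uni_a[A]$.
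2. *There is a partial $A$-recursive $a$-valued selector.*
3. $Uni[A]=Uni_a[A]$.

*Proof.* (1) ⇒ (2): The class $\{R_f:f\in REC\}$ is in *Uni*, hence in $Uni_a[A]$. Translate an index of $f$ into one of $R_f$, synthesize a branch, and output its first entry.

(2) ⇒ (3): Apply the selector before the synthesizer.

(3) ⇒ (1) is immediate. □

## 3 Boundedly Many Controllers

We first construct functions for which finding a program amounts to bounding $F(n)$. The diagonalization is a variant of one by Kummer and Stephan [9], which is also used in [12, Theorem 4.12].

**Lemma 3.1.** *There are total functions $f_n$ with $f_n(0)=n$ and a total $K$-recursive function $p$ such that:*

1. *if $F(n)\le v$, then $\varphi_{p(n,v)}=f_n$;*
2. *if $\varphi_i=f_n$, then $F(n)\le i$.*

*Proof.* Choose a recursive $\ell(n,i,s)$ which is nondecreasing in $s$ and is unbounded in $s$ iff $F(n)\le i$. Let $[i,x]$ be a recursive bijection from $\omega^2$ onto the positive integers. Call $(s,x)$ a *hit* for $(n,i)$ if
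$$\ell(n,i,s)\le x\le s\quad\text{and}\quad\varphi_{i,s}([i,x])\!\downarrow.$$
Set $f_n([i,x]):=\varphi_i([i,x])+1$ if the lexicographically least hit for $(n,i)$ exists and has second component $x$. Otherwise set $f_n([i,x]):=0$.

If $i<F(n)$, then $\ell(n,i,\cdot)$ is bounded. If $\varphi_i$ is also total, a hit exists, and so $\varphi_i\ne f_n$. This proves (2).

For each $i<v$ the oracle $K$ decides whether there is a hit for $(n,i)$ and finds the least one. The program $p(n,v)$ stores this finite information, which determines $f_n([i,x])$ for $i<v$. On input $[i,x]$ with $i\ge v$ it searches for $s_0$ with $\ell(n,i,s_0)>x$. The search succeeds if $F(n)\le v$. Every hit $(s,x)$ has $s<s_0$, so the finitely many pairs $(s,x')$ with $x'\le s<s_0$ determine $f_n([i,x])$. This proves (1). □

The next lemma iterates an argument from the proofs of [12, Theorems 4.8 and 4.9].

**Lemma 3.2.** *Suppose that $\overline Y$ is not r.e. in $A$. Let $E_1,\dots,E_k\subseteq\omega^k$ be r.e. in $A$ and satisfy*
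$$\mathbf y\in E_j\ \wedge\ y_{j+1},\dots,y_k\notin Y\implies y_j\notin Y .$$
*Then some tuple has no component in $Y$ and belongs to no $E_j$.*

*Proof.* Choose $y_k,\dots,y_1$ in this order. Given $y_{j+1},\dots,y_k\notin Y$, consider the set of all $w$ such that some tuple in $E_j$ ends with $w,y_{j+1},\dots,y_k$. It is an $A$-r.e. subset of $\overline Y$, hence a proper subset. Take $y_j\in\overline Y$ outside it. □

We need the following lemma for both $Z=\emptyset$ and $Z=K$. Fix a $Z$-recursive enumeration of $Z'$. Let $t(z)\ge1$ be the stage at which $z$ enters $Z'$, and let $t(z)=0$ for $z\notin Z'$. Put
$$G(\mathbf y,\mathbf z):=\max(\{0\}\cup\{t(z_j):y_j\in Z'\}).$$

**Lemma 3.3.** *Let $Z\le_TA$, and let $u$ be partial $A$-recursive such that:*

(i) *if $v\ge G(\mathbf y,\mathbf z)$ and $u(\mathbf y,\mathbf z,v)\!\downarrow$, then $u(\mathbf y,\mathbf z,v)\ge G(\mathbf y,\mathbf z)$;*

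(ii) *if $y_1,\dots,y_k\notin Z'$, then $\lambda v.u(\mathbf y,\mathbf z,v)$ is total and has at most $k$ values.*

*Then $Z'\le_TA$.*

*Proof.* Assume $Z'\not\le_TA$. Since $Z'$ is r.e. in $A$, its complement is not. Let $E_j$ consist of all $\mathbf y$ for which there is a $\mathbf z$ with
$$z_1,\dots,z_j\in Z',\qquad t(z_1)\le\dots\le t(z_j),\qquad u(\mathbf y,\mathbf z,t(z_j))\!\downarrow\,<t(z_j).$$
If here $y_j\in Z'$ and $y_{j+1},\dots,y_k\notin Z'$, then $G(\mathbf y,\mathbf z)=t(z_j)$, which contradicts (i). So Lemma 3.2 applies with $Y=Z'$. Fix the tuple $\mathbf y$ which it provides.

By (ii) the function
$$U(N,v):=\max(\{v\}\cup\{u(\mathbf y,\mathbf z,v):z_1,\dots,z_k<N\})$$
is total and $A$-recursive. Let $s_0(N):=0$. Let $s_{j+1}(N)$ be the least stage greater than $U(N,s_j(N))$ at which a number below $N$ enters $Z'$. These functions are partial $A$-recursive.

Suppose that $s_k(N)$ is defined. Write $s_j$ for $s_j(N)$ and choose $z_j<N$ with $t(z_j)=s_j$ for $1\le j\le k$. Since $\mathbf y$ lies in no $E_j$,
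$$u(\mathbf y,\mathbf z,s_0)<s_1\le u(\mathbf y,\mathbf z,s_1)<s_2\le\dots<s_k\le u(\mathbf y,\mathbf z,s_k).$$
This gives $k+1$ values, contrary to (ii).

So there is a largest $j<k$ such that $s_j$ has an infinite domain. For almost all $N$ in this domain $s_{j+1}(N)$ is undefined, which means that $Z'{\restriction}N$ is completely enumerated by stage $U(N,s_j(N))$. Hence $Z'\le_TA$, a contradiction. □

**Lemma 3.4.** *There is a class $\mathcal B_k\in Uni_{k+1}$ such that $\mathcal B_k\in Uni_k[A]$ implies $K\le_TA$.*

*Proof.* Take $Z=\emptyset$ and let $G_s(\mathbf y,\mathbf z):=\max(\{0\}\cup\{t(z_j):y_j,z_j\in K_s\})$. Let $x$ code $(\mathbf y,\mathbf z)$, and let $T(\mathbf y,\mathbf z,r)$ be the prefix closure of
$$\{x(v+1)0^s:G_s(\mathbf y,\mathbf z)\le v\}\ \cup\ \{x0\}\ \cup\ \{x0sr:G_s(\mathbf y,\mathbf z)>0\}.$$
This tree is recursive, with an index $d(\mathbf y,\mathbf z,r)$ given by a recursive function $d$. Its infinite branches are the $x(v+1)0^\omega$ with $v\ge G(\mathbf y,\mathbf z)$. If $G(\mathbf y,\mathbf z)=0$, the tree does not depend on $r$. Otherwise different $r$ give different trees. Let $\mathcal B_k$ consist of those trees $T(\mathbf y,\mathbf z,r)$ which have no index below $G(\mathbf y,\mathbf z)$.

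$\mathcal B_k$ is in $Uni_{k+1}$:

> Given an index $e$, read $x$ from the tree. Enumerate $K$ for $e$ stages to find the largest $v\le e$ among $0,t(z_1),\dots,t(z_k)$. Output a program for $x(v+1)0^\omega$.

Indeed, $G(\mathbf y,\mathbf z)$ is among these $k+1$ numbers and is at most $e$, so it is at most $v$.

Now let $\mathcal B_k\in Uni_k[A]$ via $g$. Put
$$u(\mathbf y,\mathbf z,v):=\max_{r\le v}\varphi_{g(d(\mathbf y,\mathbf z,r))}(1),$$
which is undefined if one of the terms is. If $G(\mathbf y,\mathbf z)=0$, all the indices $d(\mathbf y,\mathbf z,r)$ describe one tree of $\mathcal B_k$. This gives (ii) of Lemma 3.3. If $0<G(\mathbf y,\mathbf z)\le v$, then the $v+1$ trees with $r\le v$ are distinct, and at most $v$ of them have an index below $G(\mathbf y,\mathbf z)$. So one of them is in $\mathcal B_k$, which gives (i). Thus $K\le_TA$. □

**Lemma 3.5.** *There is a class $\mathcal C_k\in Uni\cap Uni_{k+1}[K]$ such that $\mathcal C_k\in Uni_k[A]$ and $K\le_TA$ imply $K'\le_TA$.*

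*Proof.* Take $Z=K$. Choose a one-one recursive function $n=n(\mathbf y,\mathbf z)$ with $W^K_n=\{t(z_j):y_j,z_j\in K'\}$. Then $F(n)=G(\mathbf y,\mathbf z)$. Let $\mathcal C_k$ consist of the trees $R_{f_n}$ for these $n$. By Fact 2.4 it is in *Uni*. It is also in $Uni_{k+1}[K]$:

> Compute an index $i$ of $f_n$, and recover $\mathbf z$ from $n=\varphi_i(0)$. Find the largest $v\le i$ among $0,t(z_1),\dots,t(z_k)$. Output a program for the branch which begins with $p(n,v)$.

By Lemma 3.1 we have $F(n)\le i$, and hence $F(n)\le v$. So the output is correct.

Let $\mathcal C_k\in Uni_k[A]$ via $g$, where $K\le_TA$. To compute $u(\mathbf y,\mathbf z,v)$, translate $p(n,v)$ into a tree index by Fact 2.4, apply $g$, and take the first entry of the resulting branch. For $v\ge F(n)$ this is an index of $f_n$, so it is at least $F(n)$. At most $k$ values occur for these $v$. Lemma 3.3 gives $K'\le_TA$. □

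**Theorem 3.6.** *For every $k\ge1$ the following are equivalent:*

1. $K'\le_TA$.
2. *There is a partial $A$-recursive $k$-valued selector.*
3. $Uni\subseteq Uni_k[A]$.
4. $Uni_{k+1}[A]=Uni_k[A]$.

*Proof.* The selector $\lambda e.\mathit{MinInd}(\varphi_e)$ shows (1) ⇒ (2). Lemma 2.5 shows that (2) implies (3) and (4). Under either (3) or (4) we have $\mathcal B_k\in Uni_k[A]$, and so $K\le_TA$. Then also $\mathcal C_k\in Uni_k[A]$, and so $K'\le_TA$. □

Thus the hierarchy $Uni_1[A]\subseteq Uni_2[A]\subseteq\dots$ collapses if $A$ is omniscient for *Uni*, and is strict at every level for all other $A$.

## 4 From Finitely Many Controllers to One

By Theorem 3.6 the oracle $K$ cannot choose canonical programs. It can, however, choose canonical $K$-programs, even for the jump of the given function.

**Lemma 4.1.** *There is a partial $K$-recursive function $\rho$ such that for all $e\in Tot$:*

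1. *$\rho(e)$ is defined, depends only on $\varphi_e$, and is at most $\mathit{MinInd}(\varphi_e)$;*
2. *$\varphi_e$ and $(\varphi_e)'$ are $K$-recursive uniformly in $\rho(e)$.*

*Proof.* Let $\pi_i$ be the finite or infinite string $\varphi_i(0)\varphi_i(1)\dots$, cut off at the first divergence. There is a strictly increasing $K$-recursive function $H$ such that for all $i,j,q\le s$:

(a) if $\pi_i$ and $\pi_j$ are incomparable, then they differ below $H(s)$;

(b) if $\varphi^\sigma_q(q)\!\downarrow$ for some $\sigma\preceq\pi_i$, then this holds for such a $\sigma$ of length at most $H(s)$.

Such an $H$ exists because both hypotheses are $\Sigma^0_1$.

For each $r$ we define a *thread* $\sigma^r_r\prec\sigma^r_{r+1}\prec\dots$. Put $\sigma^r_r:=\pi_r{\restriction}H(r)$ if $|\pi_r|\ge H(r)$. Given $\sigma^r_s$, look for $i\le s$ with $\sigma^r_s\preceq\pi_i$ and $|\pi_i|\ge H(s+1)$, and put $\sigma^r_{s+1}:=\pi_i{\restriction}H(s+1)$. By (a) the result does not depend on $i$. The thread ends when a step is impossible. The oracle $K$ computes the threads and recognizes when they end.

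Let $\varphi_e=f$ be total and $r\le e$. Thread $r$ has union $f$ iff $\sigma^r_e$ exists and equals $f{\restriction}H(e)$, because from that point on $i=e$ can be used at every step. This condition is $K$-decidable and holds for $r=e$. So $K$ can find the least $r$ whose thread has union $f$. Call it $\rho(e)$. Then (1) holds, and $K$ computes $f$ from $r=\rho(e)$.

Finally, let $s\ge\max(q,r)$ and suppose that $\varphi_q(q)$ converges with oracle $\sigma^r_{s+1}$. This string is a prefix of some $\pi_i$ with $i\le s$. By (b) the computation already converges with oracle $\sigma^r_s$. Hence $q\in f'$ iff it converges with oracle $\sigma^r_{\max(q,r)}$, and $K$ decides this. □

Next we recover controllers from the tree itself, without using a program for it. The proof adapts the Recursion Theorem argument of [4, 7].

**Lemma 4.2.** *Let $\mathcal C\in Uni_*$ via $g$. There are prefix-closed sets $S_n(T)\subseteq\omega^*$, r.e. in $T$ uniformly in $n$ and $T$, such that for every $T\in\mathcal C$:*

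1. *some $\beta\in\Lambda_g(T)$ has all its finite prefixes in every $S_n(T)$;*
2. *for $n\ge\mathit{MinInd}(T)$, each string in $S_n(T)$ is a prefix of a member of $\Lambda_g(T)$.*

*Proof.* Define a recursive function $w$ as follows. On input $x$, the program $w(q)$ computes $\varphi_q(0),\dots,\varphi_q(x)$ in turn. At the first odd value $2j+1$ it stops doing so and outputs $\varphi_j(x)$. If all these values are even, it outputs $\varphi_q(x)/2$.

Call a pair $(\tau,j)$ *certified* for $T$ if there are $q,m$ with
$$(\forall x<m)[\varphi_q(x)=2T(x)],\qquad\varphi_q(m)=2j+1,\qquad g(w(q))\!\downarrow,\qquad\tau\preceq\varphi_{g(w(q))}.$$
Let $S_n(T)$ be the set of all $\tau$ such that $(\tau,j)$ is certified for every $j\le n$. These sets are prefix-closed and uniformly r.e. in $T$. If $\varphi_j=T$, then a certificate for $(\tau,j)$ satisfies $\varphi_{w(q)}=T$. This proves (2).

Suppose that (1) fails, and let $\Lambda_g(T)=\{\beta_1,\dots,\beta_d\}$. Then for each $l$ there is an uncertified pair $(\tau_l,j_l)$ with $\tau_l\prec\beta_l$. By the Recursion Theorem there is a program $q$ which acts as follows:

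> On input $x$, spend $x$ steps trying to verify that $g(w(q))\!\downarrow$ and $\tau_l\preceq\varphi_{g(w(q))}$ for some $l$. If this succeeds, output $2j_l+1$ for the least such $l$. Otherwise output $2T(x)$.

If the verification never succeeded, then $\varphi_{w(q)}=T$. So $\varphi_{g(w(q))}$ would be some $\beta_l$, and the verification would succeed after all. Hence it succeeds at some least input $m$. Then $q$ and $m$ certify one of the pairs $(\tau_l,j_l)$, a contradiction. □

**Theorem 4.3.** *For every $k\ge1$ the following are equivalent:*

1. *$A$ is PA-complete relative to $K$.*
2. $Uni_*\subseteq Uni_1[A]$.
3. $Uni_{k+1}\subseteq Uni_k[A]$.

*Proof.* (1) ⇒ (2): Let $\mathcal C\in Uni_*$ and $T\in\mathcal C$, and take the sets of Lemma 4.2. Consider triples $(n,L,V)$, where $V$ is a finite set of strings of length $L$, such that

- every string of length $L$ in $S_n(T)$ belongs to $V$, and
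- any two strings in $S_n(T)$ which extend the same member of $V$ are comparable.

Such a triple exists by Lemma 4.2(2), since $\Lambda_g(T)$ is finite. Both conditions are $\Pi^0_1$ in $T$, so $T'$ finds the least such triple. Fix it.

Call $\tau\in V$ *good* if $S_n(T)\cap T$ contains arbitrarily long extensions of $\tau$. In that case the extensions of $\tau$ in $S_n(T)$ form a chain whose union $\beta_\tau$ is an infinite branch of $T$. By Lemma 4.2(1) some $\tau\in V$ is good. The strings which are not good can be enumerated uniformly in $T'$. The new synthesizer works as follows:

> Given an index $e$ of $T$, compute $r=\rho(e)$. From $r$ alone compute $(n,L,V)$ and an index of the $K$-r.e. set of members of $V$ which are not good. Choose a good $\tau$ by Fact 2.1(2). Output a program which computes $\beta_\tau$ by enumerating $S_n(\varphi_e)$.

The output program uses $e$. But $n$ and $\tau$ depend only on $r$, so the branch depends only on $T$.

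(2) ⇒ (3) is immediate.

(3) ⇒ (1): Lemma 3.4 gives $K\le_TA$. Assume that $A$ is not PA-complete relative to $K$. Then $K'\not\le_TA$, so $\overline{K'}$ is not r.e. in $A$.

Let $\psi(z):=\varphi^K_z(z)$ if this value is defined and at most $k$, and let $\psi(z)$ be undefined otherwise. There are a recursive approximation $\psi_s(z)\le k$ and a partial $K$-recursive function $m$, with the same domain as $\psi$, such that $\psi_s(z)=\psi(z)$ for $s\ge m(z)$. Choose a one-one recursive function $n=n(\mathbf y,\mathbf z)$ with
$$W^K_n=\{m(z_j):y_j\in K'\wedge\psi(z_j)\!\downarrow\}.$$
Call $b\le k$ *forbidden* for $n$ if $b=\psi(z_j)$ for some $j$ with $y_j\in K'$. At most $k$ numbers are forbidden. The property is $\Sigma^0_2$, so there is a recursive $P$ such that $b$ is not forbidden iff $(\forall i)(\exists s)P(n,b,i,s)$. Let $Q_n$ be the prefix closure of
$$\{0\,x\,f_n(x):x\in\omega\}\ \cup\ \{(b+1)a_0\dots a_{x-1}:b\le k,\ x\ge0,\ (\forall i<x)[a_i=\mu s\,P(n,b,i,s)]\}.$$
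Indices of $f_n$ and of $Q_n$ can be computed from each other. The tree has one infinite branch for each $b$ which is not forbidden, and no others. We call it the *$b$-branch*. A program for it can be computed from $n$ and $b$.

The class of these trees is in $Uni_{k+1}$:

> Compute an index $i$ of $f_n$ and recover $\mathbf z$. Choose $b\le k$ different from $\psi_i(z_1),\dots,\psi_i(z_k)$. Output a program for the $b$-branch.

Since $i\ge F(n)$, every forbidden number is among the $\psi_i(z_j)$. So the output is correct.

By (3) the class is in $Uni_k[A]$, say via $g$. Translate $p(n(\mathbf y,\mathbf z),v)$ into a tree index and apply $g$. Let $a(\mathbf y,\mathbf z,v)+1$ be the first entry of the resulting branch. The function $a$ is partial $A$-recursive. For $v\ge F(n)$ it is defined, is at most $k$, is not forbidden, and takes at most $k$ values as $v$ varies.

Let $E_j$ consist of all $\mathbf y$ for which there are $\mathbf z,v$ with
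$$\psi(z_1),\dots,\psi(z_j)\text{ defined},\qquad v\ge m(z_1),\dots,m(z_j),\qquad a(\mathbf y,\mathbf z,v)\!\downarrow\,=\psi(z_j).$$
If here $y_j\in K'$ and $y_{j+1},\dots,y_k\notin K'$, then $v\ge F(n)$ and $\psi(z_j)$ is forbidden, which is impossible. So Lemma 3.2 applies with $Y=K'$. Fix the resulting $\mathbf y$ and omit it from the notation. Now $F(n)=0$ for all $\mathbf z$, so $a(\mathbf z,v)$ is total.

Put $v_j(\mathbf z):=\max(0,m(z_1),\dots,m(z_j))$. Since $\mathbf y\notin E_1\cup\dots\cup E_j$, whenever $v_j(\mathbf z)$ is defined we have
$$a(\mathbf z,v_j(\mathbf z))\notin\{\psi(z_1),\dots,\psi(z_j)\}.\tag{$*$}$$
We will find a tuple $\mathbf z$ with
$$\psi(z_j)=a(\mathbf z,v_{j-1}(\mathbf z))\qquad\text{for }j=1,\dots,k.\tag{$**$}$$
By induction on $j$ we define total $A$-recursive maps $\zeta_j\colon\omega^{k-j}\to\omega^k$ such that $\zeta_j(w)$ ends with $w$ and satisfies the first $j$ equations. Let $\zeta_0$ be the identity. Given $\zeta_j$ and $w\in\omega^{k-j-1}$, the function
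$$x\mapsto a\bigl(\zeta_j(x,w),\,v_j(\zeta_j(x,w))\bigr)$$
is total, $A$-recursive and bounded by $k$. By Fact 2.1(1) it agrees with $\psi$ at some $x$. The oracle $A$ finds such an $x$ by searching, and we put $\zeta_{j+1}(w):=\zeta_j(x,w)$.

The map $\zeta_k$ supplies the required tuple $\mathbf z$. By $(*)$ and $(**)$, the $k+1$ numbers $a(\mathbf z,v_0(\mathbf z)),\dots,a(\mathbf z,v_k(\mathbf z))$ are pairwise distinct. This contradicts the choice of $g$. □

## 5 Finitely Many Controllers

It remains to measure the gap between *Uni* and $Uni_*$. For $D\subseteq\omega^2$ we call $D_n:=\{v:(n,v)\in D\}$ the $n$-th *section* of $D$.

**Definition 5.1.** $D$ is an *enclosure* if $D_n$ is finite and contains $F(n)$ whenever $F(n)<\infty$. An oracle $A$ is *enclosing* if $K\le_TA$ and there is an $A$-recursive enclosure.

Enclosures resemble the traces of Terwijn and Zambella [13]. However, the finite sets are given only by decision procedures, and no bound on their size is required.

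**Theorem 5.2.** *$Uni\subseteq Uni_*[A]\iff A$ is enclosing.*

*Proof.* By Lemma 2.5 we may work with $*$-valued selectors.

(⇒): Let $c$ be a partial $A$-recursive $*$-valued selector. Choose a recursive $d$ with $\varphi_{d(y)}(s)=K_s(y)$. Then $y\notin K$ iff $c(d(y))$ is one of the finitely many values which $c$ takes on indices of the zero function. So $K\le_TA$. Define $D$ as follows:

> On input $(n,v)$, compute $c(p(n,v))$ and simultaneously search for an element of $W^K_n$ above $v$. If the search ends first, reject. Otherwise accept iff $c(p(n,v))\ge v$.

By Lemma 3.1(1) one of the two processes ends. Let $F(n)\le v<\infty$. Then only the computation of $c(p(n,v))$ ends, and its result is an index of $f_n$. Lemma 3.1(2) gives $F(n)\in D_n$. Since $c$ is bounded on the indices of $f_n$, the section $D_n$ is finite.

(⇐): Let $D\le_TA$ be an enclosure. For total $\varphi_e$, the condition $\varphi_j\ne\varphi_e$ is $K$-r.e. uniformly in $j$ and $\rho(e)$, by Lemma 4.1. So there is a strictly increasing recursive function $\nu$ such that for all $e\in Tot$,
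$$W^K_{\nu(\rho(e))}=\{i:(\forall j<i)[\varphi_j\ne\varphi_e]\}.$$
Thus $F(\nu(\rho(e)))=\mathit{MinInd}(\varphi_e)$. We now use the amalgamation technique of inductive inference (see [1]):

> Given $e$, compute $n=\nu(\rho(e))$. Using $K$, compute the set $I$ of all $i\in D_n$ with $i\le e$ such that $\varphi_i$ agrees with $\varphi_e$ wherever it is defined. From $I$ alone compute a program $c(e)$ which runs all programs in $I$ in parallel and outputs the first value found.

The set $I$ contains $\mathit{MinInd}(\varphi_e)$, so $\varphi_{c(e)}=\varphi_e$. For a fixed function, $n$ is fixed, and $I$ is determined by the nonempty initial part $D_n\cap\{0,\dots,e\}$ of $D_n$. So $c$ takes at most $\#D_n$ values on the indices of this function. □

Enclosing oracles can be a whole jump weaker than those of Theorem 3.6. The following construction borrows ideas from work on Ramsey's theorem: control of the first jump [2], replacing a complicated instance by a $\Pi^0_1$ class of candidates [3], and combining two such classes to avoid PA-completeness [10].

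**Theorem 5.3.** *There is an enclosing oracle $A$ with $A'\equiv_TK'$ which is not PA-complete relative to $K$.*

*Proof.* We identify $\omega^2$ with $\omega$. The set $\Gamma:=\{(n,F(n)):F(n)<\infty\}$ is recursive in $K'$. We construct an enclosure $D$ and put $A:=D\oplus K$.

For a binary string $\sigma$ and a finite set $I$, let $M(\sigma,I)$ be the set which begins with $\sigma$ and, beyond $\sigma$, contains exactly the pairs $(n,v)$ with $n\notin I$. A *condition* is a triple $(\sigma,I,\mathcal P)$ such that

- $\Gamma\subseteq M(\sigma,I)$, and
- $\mathcal P$ is a nonempty $\Pi^0_1(K)$ class of subsets of $M(\sigma,I)$, each having only finite sections.

$D$ *meets* the condition if $\sigma\prec D$ and $X\subseteq D\subseteq M(\sigma,I)$ for some $X\in\mathcal P$. These $D$ form a nonempty compact class. A condition *refines* another if its class is contained in that of the other. We start with the empty string, $I=\emptyset$ and $\mathcal P=\{\emptyset\}$, and use two operations.

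*Trimming.* Suppose that $\tau\succeq\sigma$, $J\supseteq I$, and
$$\Gamma\cup X\subseteq M(\tau,J)\subseteq M(\sigma,I)\quad\text{for some }X\in\mathcal P.$$
Then $(\tau,J,\{X\in\mathcal P:X\subseteq M(\tau,J)\})$ is a refinement. If $F(n)$ is finite for all $n\in J$, the oracle $K'$ can test whether $(\tau,J)$ qualifies.

*Deciding an open class.* Let $\mathcal U$ be a $\Sigma^0_1(K)$ class, generated by a $K$-r.e. set $U$ of strings which is closed under extensions. Let $\mathcal Q(\mathcal U)$ consist of all unions $X\cup Y$ such that

- $X\in\mathcal P$,
- $Y\subseteq M(\sigma,I)$ has at most one element in each section, and
- no $\tau\in U$ with $\tau\succeq\sigma$ satisfies $X\cup Y\subseteq M(\tau,I)\subseteq M(\sigma,I)$.

Given the first two clauses, the test in the third depends on only $|\tau|$ bits of $X$ and $Y$. So $\mathcal Q(\mathcal U)$ is uniformly a $\Pi^0_1(K)$ class by Fact 2.1(3).

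If it is nonempty, then $(\sigma,I,\mathcal Q(\mathcal U))$ is a refinement. No $D$ meeting this refinement lies in $\mathcal U$, since a long prefix $\tau$ of such a $D$ would violate the third clause. If it is empty, take any $X\in\mathcal P$ and $Y=\Gamma$. The third clause fails for some $\tau$, and trimming to $(\tau,I)$ ensures $D\in\mathcal U$. The oracle $K'$ distinguishes the two cases and finds the refinement.

Stage $i$ of the construction has three steps.

1. Lengthen $\sigma$ along $M(\sigma,I)$. If $i$ codes a pair $(n,v)\in\Gamma$, also trim with $J=I\cup\{n\}$. For this, any prefix $\tau$ of $M(\sigma,I)$ will do which extends $\sigma$ and covers $(n,v)$ and the finite $n$-th section of some $X\in\mathcal P$.
2. Decide the open class $\{D:i\in(D\oplus K)'\}$.
3. Let $\mathcal U_{x,b}:=\{D:\varphi_i^{D\oplus K}(x)\!\downarrow\,=b\}$ for $b\in\{0,1\}$. By the Recursion Theorem find $x$ such that $\varphi^K_x(x)$ searches for a $b$ with $\mathcal Q(\mathcal U_{x,b})=\emptyset$ and outputs the first one found. If $\varphi^K_x(x)\!\downarrow\,=b$, trim to ensure $D\in\mathcal U_{x,b}$. Otherwise replace $\mathcal P$ by
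$$\{X_0\cup X_1:X_0\in\mathcal Q(\mathcal U_{x,0}),\ X_1\in\mathcal Q(\mathcal U_{x,1})\}.$$
This is a refinement which ensures $D\notin\mathcal U_{x,0}\cup\mathcal U_{x,1}$.

Let $D$ be the union of the strings $\sigma$. By compactness it meets all conditions. It contains $\Gamma$, and step 1 makes $D_n$ finite whenever $F(n)<\infty$. So $D$ is an enclosure. The construction is recursive in $K'$, so step 2 gives $A'\le_TK'$. By step 3, every total $0,1$-valued $A$-recursive function agrees with $\varphi^K_x(x)$ at some $x$. By Fact 2.1(1), $A$ is not PA-complete relative to $K$. □

The next theorem shows that the constant bound in Theorem 3.6 cannot be relaxed. By the proof of Lemma 2.5, a bound on the number of values of a selector is also a bound on the number of controllers, for every class in *Uni*.

**Theorem 5.4.** *Let $h\ge1$ be recursive, nondecreasing and unbounded, and let $Z\not\le_TK$. There is an enclosing oracle $A\not\ge_TZ$ which computes a selector taking at most $h(\mathit{MinInd}(f))$ values on the indices of each $f\in REC$.*

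*Proof.* Take $\nu$ from the proof of Theorem 5.2 and put $\tilde h(n):=h(\mu r[\nu(r)\ge n])$. This function is recursive, nondecreasing and unbounded, and
$$\tilde h(\nu(\rho(e)))=h(\rho(e))\le h(\mathit{MinInd}(\varphi_e)).$$
So it suffices to find $D\supseteq\Gamma$ with $\#D_n\le\tilde h(n)$ for all $n$ and $Z\not\le_TD\oplus K$.

Call a class *$w$-rich* if every finite set $X$ with $(\forall n)[\#X_n\le w(n)]$ is contained in one of its members. Rich classes are nonempty. If a union of two classes is $2w$-rich, then one of them is $w$-rich, since otherwise the union of two counterexamples would be a counterexample. For recursive $w$ and $\Pi^0_1(K)$ classes, failure to be $w$-rich is $K$-r.e.

Let $w_s(n):=\lfloor\tilde h(n)/2^s\rfloor$. We construct decreasing $\Pi^0_1(K)$ classes $\mathcal P_s$ which are $w_s$-rich, starting with
$$\mathcal P_0:=\{D:(\forall n)[\#D_n\le\tilde h(n)]\}.$$
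Given $\mathcal P_s$, let $\mathcal P'$ consist of those members which contain the finite set $\{(n,v)\in\Gamma:w_s(n)=1\}$. The function $2w_{s+1}$ is at most $w_s$ and vanishes where $w_s=1$. So $\mathcal P'$ is $2w_{s+1}$-rich. For $b\in\{0,1\}$ put
$$\mathcal P_{x,b}:=\{D\in\mathcal P':\neg(\varphi_s^{D\oplus K}(x)\!\downarrow\,=b)\}.$$
For each $x$ at least one of these two classes is $w_{s+1}$-rich. If $\mathcal P_{x,Z(x)}$ were never $w_{s+1}$-rich, then $K$ could compute $Z(x)$ as the unique $b$ for which $\mathcal P_{x,b}$ is not $w_{s+1}$-rich. So some $\mathcal P_{x,Z(x)}$ is $w_{s+1}$-rich, and we take it as $\mathcal P_{s+1}$.

Let $D\in\bigcap_s\mathcal P_s$. Then $Z\not\le_TD\oplus K$. Each $n$ has an $s$ with $w_s(n)=1$, so $\Gamma\subseteq D$. □

On the other hand, the oracles of Theorem 4.3 need not be enclosing.

**Theorem 5.5.** *Some oracle is PA-complete relative to $K$ but not enclosing. In particular, $K$ is not enclosing.*

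*Proof.* Start with the $\Pi^0_1(K)$ class of all sets $X$ such that $X(z)\ne\varphi^K_z(z)$ whenever the latter is defined. We form a decreasing sequence of nonempty $\Pi^0_1(K)$ subclasses, take $X$ in their intersection, and put $A:=X\oplus K$. By Fact 2.1(1), $A$ is PA-complete relative to $K$. At the even steps we use Fact 2.1(4) to ensure $K'\not\le_TA$.

At step $2i+1$ let $\mathcal P$ be the current class. If for some input the subclass on which $\varphi_i^{X\oplus K}$ does not output $0$ or $1$ is nonempty, pass to that subclass. Otherwise each $X\in\mathcal P$ yields a set $D^X:=\varphi_i^{X\oplus K}\subseteq\omega^2$. By Fact 2.1(3) and the Recursion Theorem there is a recursive function $n(y)$ with
$$W^K_{n(y)}=\{v:y\in K'\wedge(\forall X\in\mathcal P)(\forall v'<v)[v'\in D^X_{n(y)}]\}.$$

Suppose that $F(n(y))=v<\infty$ for some $y\in K'$. Then $v$ belongs to this set and $v+1$ does not. So $v\notin D^X_{n(y)}$ for some $X\in\mathcal P$. Pass to the subclass of these $X$. For none of them is $D^X$ an enclosure.

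Otherwise keep $\mathcal P$. In this case $D^X_{n(y)}=\omega$ for all $y\in K'$ and $X\in\mathcal P$, while $F(n(y))=0$ for $y\notin K'$. If $D^X$ were an enclosure for the final $X$, then
$$\overline{K'}=\{y:D^X_{n(y)}\ne\omega\}$$
would be r.e. in $A$. This contradicts $K'\not\le_TA$.

So $A$ is not enclosing, and neither is $K\le_TA$. □

**Corollary 5.6.**

1. *The oracles $A$ with $Uni\subseteq Uni_*[A]$ have no least Turing degree.*
2. *Neither of the inclusions $Uni\subseteq Uni_*[A]$ and $Uni_*\subseteq Uni_1[A]$ implies the other.*
3. *Some $A$ satisfies both inclusions although $Uni\not\subseteq Uni_k[A]$ for every $k$.*

*Proof.* (1) By Theorem 5.4 a least such oracle would be recursive in $K$. Theorem 5.5 excludes this.

(2) Combine Theorems 4.3 and 5.2 with Theorems 5.3 and 5.5.

(3) Let $B$ be the oracle of Theorem 5.3. The Low Basis Theorem [6], relativized to $B$, gives an $A\ge_TB$ which is PA-complete relative to $K$ and has $A'\equiv_TB'\equiv_TK'$. Both inclusions hold for $A$. But $K'\not\le_TA$, so Theorem 3.6 applies. □
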